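# A Short Convergence Proof for the Relaxed Greedy Block Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Liao, Yin and Huang proved linear convergence of the relaxed greedy block Kaczmarz method (RGBK) for consistent linear systems. This paper gives a simpler proof, based on the fact that deleting the smallest terms of a weighted mean cannot lower it. The proof estimates neither the greedy threshold nor the singular values of a pseudoinverse. It applies to every consistent system without zero rows, every greedy parameter $\eta\in(0,1]$ and every relaxation parameter $\lambda\in(0,2)$, and it removes the factor $\eta$ from their error bound. The limit is the minimum norm solution exactly when the initial vector lies in the row space of the matrix.

**Keywords:** Consistent Linear Systems, Greedy Block Kaczmarz, Relaxation, Weighted Mean

## 1. Introduction

Consider a consistent linear system

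$$Ax=b, \tag{1}$$

in which $A\in\mathbb R^{m\times n}$ has no zero row and $b\in\mathbb R^m$. The method of Kaczmarz [1] solves (1) by projecting onto one equation at a time, and block versions go back to Elfving [2].

Strohmer and Vershynin [3] proved linear convergence in expectation for randomly chosen rows, and Needell and Tropp [4] treated randomly chosen blocks. Bai and Wu [5] introduced a greedy rule that favors rows with large residuals. Niu and Zheng [6] proposed the greedy block Kaczmarz method (GBK), whose iteration is

$$x_{k+1}=x_k+A_{\mathcal J_k}^{\dagger}\left(b_{\mathcal J_k}-A_{\mathcal J_k}x_k\right). \tag{2}$$

For a parameter $\eta\in(0,1]$, the block is

$$\mathcal J_k=\Big\{i:\ d_i\ge\eta\max_{1\le j\le m}d_j\Big\},\qquad d_i=\frac{|b_i-A^{(i)}x_k|^2}{\|A^{(i)}\|_2^2}. \tag{3}$$

This set is never empty, and (3) is defined because no row is zero. Liao, Yin and Huang [7] added a relaxation parameter to (2) and proved that the resulting RGBK method converges linearly [7, Theorem 1]. Their proof bounds the block residual by the threshold in (3), and then bounds the threshold by the full residual. The analyses of related block methods by Zhang and Li [8], Wu, Cui and Zuo [9], and Xiao, Yin and Zheng [10] also pass through a threshold.

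In this paper, we prove the theorem of [7] by comparing the block residual with the full residual directly. The proof consists of the usual projection identity and one line of three inequalities, and it gives the bound of [7] without the factor $\eta$. The comparison itself is elementary. Its unweighted form, that the $s$ largest of $m$ squares carry at least the fraction $s/m$ of their sum, is standard in gradient sparsification; see Stich, Cordonnier and Jaggi [11, Lemma A.1]. Bounds with no loss like $\eta$ are known for thresholds that by construction are at least the weighted mean of the $d_i$ [9, Theorem 3.1]. The threshold in (3) can lie below that mean, and we have not seen the direct comparison applied to it. Section 2 contains the algorithm and the proof, Section 3 gives three exact examples, and Section 4 concludes.

We close this section with notation. For a matrix $Q$, we write $Q^{(i)}$ for its $i$th row, $Q_{\mathcal J}$ for the submatrix of rows indexed by $\mathcal J$, $Q^\dagger$ for its Moore-Penrose inverse, $\|Q\|_F$ for its Frobenius norm and $\mathcal R(Q^{\mathrm T})$ for its row space. Its largest and smallest positive singular values are $\sigma_{\max}(Q)$ and $\sigma_{\min}(Q)$. Recall that $Q^\dagger Q$ is the orthogonal projector onto $\mathcal R(Q^{\mathrm T})$, which is also the range of $Q^\dagger$.

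## 2. The Relaxed Greedy Block Kaczmarz Algorithm and Its Convergence

RGBK multiplies the correction in (2) by $\lambda\in(0,2)$:

$$x_{k+1}=x_k+\lambda A_{\mathcal J_k}^{\dagger}\left(b_{\mathcal J_k}-A_{\mathcal J_k}x_k\right). \tag{4}$$

> **Algorithm 1.** RGBK [7].
>
> **Input:** $A$, $b$, $x_0$, $\eta\in(0,1]$, $\lambda\in(0,2)$.
>
> **For** $k=0,1,\dots$: select $\mathcal J_k$ by (3), then compute $x_{k+1}$ by (4).

The statement in [7] names $A^\dagger b$ as the limit and places no condition on $x_0$. That conclusion requires $x_0\in\mathcal R(A^{\mathrm T})$, as Example 3.2 shows. The condition holds for the choice $x_0=0$ used in the experiments of [7]. We state the theorem in a form that is valid for every $x_0$.

**Theorem 1.** *Let* (1) *be consistent, let $A$ have no zero row, and let $x_0\in\mathbb R^n$. The iterates of Algorithm* 1 *converge to the solution $x^*=A^\dagger b+(I-A^\dagger A)x_0$, which is the minimum norm solution $A^\dagger b$ exactly when $x_0\in\mathcal R(A^{\mathrm T})$. For all $k\ge0$,*

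$$\|x_{k+1}-x^*\|_2^2\le\left[1-\psi_k\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right]\|x_k-x^*\|_2^2,\qquad \psi_k=\lambda(2-\lambda)\frac{\|A_{\mathcal J_k}\|_F^2}{\sigma_{\max}^2(A_{\mathcal J_k})}. \tag{5}$$

*Since $\eta\le1$, this implies the bound of* [7, Theorem 1], *which has $\phi_k=\eta\psi_k$ in place of $\psi_k$.*

*Proof.* Put $e_k=x_k-x^*$, $\mathcal J=\mathcal J_k$ and $P=A_{\mathcal J}^\dagger A_{\mathcal J}$. As $b=Ax^*$, the update (4) reads $e_{k+1}=e_k-\lambda Pe_k$. Hence the errors, which start at $e_0=A^\dagger(Ax_0-b)$, stay in $\mathcal R(A^{\mathrm T})$. Since $P$ is an orthogonal projector,

$$\|e_{k+1}\|_2^2=\|e_k\|_2^2-\lambda(2-\lambda)\|Pe_k\|_2^2. \tag{6}$$

Moreover,

$$\frac{\sigma_{\min}^2(A)\|e_k\|_2^2}{\|A\|_F^2}\le\frac{\|Ae_k\|_2^2}{\|A\|_F^2}\le\frac{\|A_{\mathcal J}e_k\|_2^2}{\|A_{\mathcal J}\|_F^2}\le\frac{\sigma_{\max}^2(A_{\mathcal J})\|Pe_k\|_2^2}{\|A_{\mathcal J}\|_F^2}. \tag{7}$$

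The first inequality holds because $e_k\in\mathcal R(A^{\mathrm T})$, and the last because $A_{\mathcal J}=A_{\mathcal J}P$. The two middle quotients are the means of the $d_i$, with weights $\|A^{(i)}\|_2^2$, over all rows and over $\mathcal J$. By (3), each $d_i$ outside $\mathcal J$ is below the mean over $\mathcal J$, so including these terms cannot raise the mean. This is the middle inequality.

Substituting (7) into (6) gives (5), and $x_k\to x^*$ because $\psi_k\ge\lambda(2-\lambda)>0$. □

Two bounds over several steps follow.

**Corollary 1.** *Under the assumptions of Theorem* 1, *let $k\ge1$ and $\mu_k=\min_{0\le j<k}\psi_j$. Then*

$$\|x_k-x^*\|_2^2\le\left[1-\mu_k\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right]^k\|x_0-x^*\|_2^2. \tag{8}$$

*Proof.* If $x_0=x^*$, both sides vanish. Otherwise the bracket is nonnegative by (5) at step $0$. It is at least each of the first $k$ factors in (5), so (8) follows by iteration. □

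**Corollary 2.** *Under the assumptions of Theorem* 1, *for every $\eta\in(0,1]$ and $k\ge0$,*

$$\|x_k-x^*\|_2^2\le\left[1-\lambda(2-\lambda)\frac{\sigma_{\min}^2(A)}{\|A\|_F^2}\right]^k\|x_0-x^*\|_2^2. \tag{9}$$

*Proof.* The bracket lies in $[0,1)$. Iterate (5) using $\psi_j\ge\lambda(2-\lambda)$. □

**Remark 1.** The identity (6) and the first inequality in (7) are standard and appear in [7]. The proof in [7] is already brief, and the simplification lies in its remaining steps.

- It bounds $\|Pe_k\|_2$ through $\sigma_{\min}(A_{\mathcal J}^\dagger)$, which needs the relation between the singular values of $A_{\mathcal J}$ and $A_{\mathcal J}^\dagger$ and the fact that $A_{\mathcal J}e_k$ lies in the range of $A_{\mathcal J}$. Here $A_{\mathcal J}=A_{\mathcal J}P$ suffices.
- It makes two separate estimates, one of the block residual against $\eta\max_j d_j$ and one of $\max_j d_j$ against the full residual. This is where the factor $\eta$ is lost. Here one comparison of means replaces both, and neither $\eta$ nor the maximum enters the calculation.

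In particular, (5) holds for any rule that selects a nonempty set of rows with the largest $d_i$.

**Remark 2.** The same argument covers the accelerated method AGBK, which is proposed in [7] without a convergence proof. Its update is

$$x_{k+1}=x_k+\lambda\frac{\|r\|_2^2}{\|g\|_2^2}\,g,\qquad r=b_{\mathcal J}-A_{\mathcal J}x_k,\quad g=A_{\mathcal J}^{\mathrm T}r,$$

and it stops if $x_k$ solves (1). If $x_k$ is not a solution, then $r\ne0$ by (3), and $g^{\mathrm T}e_k=-\|r\|_2^2$ shows that $g\ne0$. Thus $e_{k+1}=e_k-\lambda Pe_k$, where now $P=gg^{\mathrm T}/\|g\|_2^2$ and $g\in\mathcal R(A^{\mathrm T})$. As in [9] [10],

$$\|Pe_k\|_2=\frac{\|r\|_2^2}{\|A_{\mathcal J}^{\mathrm T}r\|_2}\ge\frac{\|A_{\mathcal J}e_k\|_2}{\sigma_{\max}(A_{\mathcal J})}.$$

This is the last inequality of (7). The rest of the proof is unchanged, so Theorem 1 and its corollaries hold for AGBK.

## 3. Numerical Examples

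The following examples are computed exactly. In each of them $b=0$, so $A^\dagger b=0$.

**Example 3.1.** The bound (5) is attained for all $\eta$ and $\lambda$. Take $A=I_m$ and $x_0=(1,\dots,1)^{\mathrm T}$. Every row is selected at every step, and $x_k=(1-\lambda)^kx_0$. The factor in (5) is $1-\lambda(2-\lambda)=(1-\lambda)^2$, so equality holds. The factor in [7] is $1-\eta\lambda(2-\lambda)$. For $\eta=0.2$ and $\lambda=1.2$, the two factors are $0.04$ and $0.808$.

**Example 3.2.** Convergence to $A^\dagger b$ needs the condition on $x_0$. Take $A=(1\ \ 0)$ and $x_0=(0,1)^{\mathrm T}$. Then $x_k=x_0\ne A^\dagger b$ for all $k$.

**Example 3.3.** Corollary 1 of [7] is stated with $\max_{j<k}\phi_j$, but a minimum is needed, as in (8). Take $A=I_2$, $x_0=(2,1)^{\mathrm T}$, $\eta=1$ and $\lambda=1/2$. Then $x_1=(1,1)^{\mathrm T}$ and $x_2=(1/2,1/2)^{\mathrm T}$, with $\phi_0=\psi_0=3/4$ and $\phi_1=\psi_1=3/2$. The maximum would give $\|x_2\|_2^2\le(1/4)^2\cdot5=5/16$, whereas $\|x_2\|_2^2=1/2$.

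## 4. Conclusion

For consistent systems without zero rows, the convergence theorem for RGBK follows from a projection identity and the single chain (7). The only property of the greedy rule that is used is that it keeps the rows with the largest normalized residuals. The resulting bound has no factor $\eta$, is attained for every $\eta\in(0,1]$ and $\lambda\in(0,2)$, and holds for AGBK as well.
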